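# What block means can identify: the big blocks estimator with growing polygonal and curved blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The big blocks estimator of Caragea and Smith fits a Gaussian covariance model by maximizing the likelihood of $B$ block means. We ask how much of the covariance these means reveal when the linear size $K$ of the blocks grows. We consider zero-mean isotropic processes in the plane with exponentially decaying covariance, and blocks with uniformly regular, piecewise analytic boundaries. For polygonal blocks, the covariance matrix of the means depends on only three moments of the covariance, up to exponentially small terms. No smooth four-parameter model can then be estimated consistently once $K$ exceeds a multiple of $\log B$. Curved blocks can remove this ceiling. For a smooth model parametrized by its first $p$ moments, the best rate over all regular blocks is $K^{p-1}/\sqrt B$ when this tends to zero. One explicit partition containing half-discs attains it for every $p$. For covariances of fixed finite range with $s$ bounded derivatives and a known positive nugget, the same partition attains the optimal nonparametric rate $\min\{1,\log K/\log B\}^s$, while large polygons do not identify the covariance. Sharp consistency thresholds follow for the Matérn model, and the same method gives them for first-order autoregressions.

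*AMS subject classification:* 62M30; 62M10; 62F12; 62G05

*Keywords:* Approximate likelihood; Block means; Change of support; Covariogram; Identifiability; Minimax rate

## 1. Introduction

Gaussian models for spatial data are often fitted to averages over regions, either to save computation or because nothing finer was recorded. Caragea and Smith [2] studied three approximate likelihoods based on grouping the observations into $B$ blocks. The simplest, the "big blocks" likelihood, keeps only the block means. Let $Y$ be the vector of these means, each multiplied by a known constant. For a process with mean zero,

$$Y\sim\mathcal N(0,\Sigma_\theta),\tag{1}$$

and the big blocks estimator $\hat\theta$ minimizes

$$\ell(\theta)=\tfrac12\log|\Sigma_\theta|+\tfrac12Y^T\Sigma_\theta^{-1}Y.\tag{2}$$

The efficiency of $\hat\theta$ was computed in [2] for autoregressions with one unknown parameter and blocks of fixed size. With several parameters a more basic question arises. Which features of the covariance survive averaging over large blocks, and does the answer depend on the shape of the blocks?

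Related problems have been studied in several fields. Tiao [14] described the limiting models for temporal aggregates. In spatial statistics the subject is known as change of support [3,9]. Mockus [12] and Goovaerts [8] gave methods for recovering a point covariance from averages over irregular regions, and Huang [10] has recently examined how correlations between zonal averages depend on the zoning. We are not aware of results on which models remain estimable as the regions grow, or on the optimal rates.

The geometric expansions that we use have a long history in scattering theory. Kirste and Porod [11] found the first curvature correction, and Ciccariello [4] treated plane polygons. The closest work is that of Estienne, Stéphan and Witczak-Krempa [7]. They showed that the area, perimeter and corner terms in the variance of an integral over a large planar region are proportional to three successive radial moments of the covariance. We need such an expansion to all orders, for the whole covariance matrix, and with uniform bounds. Our contribution lies in the statistical theory that it yields.

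Let $K\to\infty$ be the linear size of the blocks. For isotropic, exponentially decaying covariances in the plane, and the regular blocks defined in Section 4.1, we prove the following.

(1) Polygonal blocks, periodic or not, reveal only three moments, up to exponentially small terms. For covariances of finite range this is exact (Theorem 3).

(2) No regular blocks estimate a smooth $p$-parameter model with error of smaller order than $\min\{1,K^{p-1}/\sqrt B\}$. If this bound tends to zero and the first $p$ moments parametrize the model, the big blocks estimator attains it on a partition containing half-discs (Theorem 4).

(3) For covariances of fixed finite range with $s$ bounded derivatives and a known positive nugget, the best minimax rate over regular blocks is $\min\{1,\log K/\log B\}^s$. The same partition attains it (Theorem 5).

The effect of shape can be large. For the Matérn model with unknown nugget and range $a$, consistency is lost on square blocks at $K\sim(a/2)\log B$. With half-discs it persists as long as $K=o(B^{1/6})$.

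Section 2 gives the statistical tools. Section 3 applies them to the autoregressions of [2], and Section 4 treats the plane. The mean is known throughout. In Section 4 the averages are taken over a continuum, and the blocks have no geometric features at scales much smaller than $K$.

## 2. The "moment expansion"

Our method has three parts: an expansion of $\Sigma_\theta$ in powers of $1/K$, a lower bound for arbitrary estimators, and a limit theorem for $\hat\theta$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The positive constants $c,C$ may change from line to line and never depend on $B$ or $K$.

### 2.1. Assumptions

Let $\theta$ range over an open set $O\subset\mathbb R^p$, and suppose that

$$\Sigma_\theta=\sum_{j=0}^{p-1}K^{-j}m_j(\theta)G_j+K^{-p}R_\theta,\tag{3}$$

where:

(E1) the $m_j$ are $C^\infty$ functions not depending on $B$ or $K$, and $m_0>0$;

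(E2) the $G_j$ are symmetric matrices not depending on $\theta$, with $\|G_j\|\le C$ and $G_0\ge cI$;

(E3) $R_\theta$ and each of its derivatives in $\theta$ are bounded in operator norm, uniformly in $B$, $K$ and $\theta$ in any compact subset of $O$.

For large $K$ and $\theta$ in a compact set, the eigenvalues of $\Sigma_\theta$ lie in a fixed interval $[c,C]$. Take two matrices $\Sigma,\Sigma'$ with this property, and let $e_i$ be the eigenvalues of $\Sigma'^{-1}\Sigma$. The Kullback–Leibler divergence between the corresponding centred normal laws satisfies

$$c\|\Sigma-\Sigma'\|_F^2\le D(\Sigma,\Sigma')=\tfrac12\sum_i(e_i-1-\log e_i)\le C\|\Sigma-\Sigma'\|_F^2.\tag{4}$$

By Pinsker's inequality, their total variation distance satisfies

$$\mathrm{TV}\le C\sqrt B\,\|\Sigma-\Sigma'\|.\tag{5}$$

### 2.2. A lower bound

We combine Le Cam's two-point method [15] with the Borsuk–Ulam theorem [1]. The latter states that a continuous map from a sphere in $\mathbb R^p$ to $\mathbb R^{p-1}$ takes equal values at some pair of antipodal points. Its use for lower bounds is familiar from approximation theory [5].

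**Theorem 1.** *Assume* (E1)–(E3), *and let $U\subset O$ be a closed ball. Let $\delta=\delta(B,K)>0$ be such that*

$$\|\Sigma_\theta-\Sigma_{\theta'}\|\le\delta|\theta-\theta'|$$

*whenever $\theta,\theta'\in U$ and $m_j(\theta)=m_j(\theta')$ for all $j\le p-2$. One may always take $\delta=CK^{1-p}$. For large $K$, every estimator $\tilde\theta$ based on $Y$ satisfies*

$$\sup_{\theta\in U}P_\theta\Big(|\tilde\theta-\theta|\ge c\min\{1,(\delta\sqrt B)^{-1}\}\Big)\ge\tfrac14 .\tag{6}$$

*If $K\to\infty$ and $\delta\sqrt B\not\to\infty$, no estimator is consistent at every point of $U$.*

**Proof.** The choice $\delta=CK^{1-p}$ follows from (3). Let $\varepsilon$ be at most the radius of $U$. The concentric sphere of radius $\varepsilon$ contains antipodal points $\theta_\pm$ with the same $m_0,\dots,m_{p-2}$. By (5), their laws satisfy $\mathrm{TV}\le C\varepsilon\delta\sqrt B$. This is at most $1/2$ when $\varepsilon\le c/(\delta\sqrt B)$. The two events $\{|\tilde\theta-\theta_\pm|<\varepsilon\}$ are disjoint, so

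$$P_{\theta_+}(|\tilde\theta-\theta_+|\ge\varepsilon)+P_{\theta_-}(|\tilde\theta-\theta_-|\ge\varepsilon)\ge1-\mathrm{TV}\ge\tfrac12 .$$

This proves (6). Along a subsequence on which $\delta\sqrt B$ is bounded, we can keep $\varepsilon$, and hence $\theta_\pm$, fixed. Consistency then fails at one of these two points. $\square$

### 2.3. Asymptotic normality

To attain the bound we need the $G_j$ to be linearly independent in a uniform sense:

(N) $\big\|\sum_{j<p}x_jG_j\big\|_F^2\ge cB|x|^2$ for all $x\in\mathbb R^p$ and all large $B$.

Under (E2) and (N), the matrix $H_B$ with entries $(2B)^{-1}\operatorname{tr}(G_0^{-1}G_iG_0^{-1}G_j)$, $0\le i,j<p$, has eigenvalues in some interval $[c,C]$.

**Theorem 2.** *Assume* (E1)–(E3) *and* (N), *and let $m=(m_0,\dots,m_{p-1})$ be a diffeomorphism of $O$ onto its image. Let $\hat\theta$ minimize* (2) *over a compact set $\Theta\subset O$ whose interior contains the true value $\theta_0$. If $K\to\infty$ and $K^{p-1}/\sqrt B\to0$, then*

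$$\frac{H_B^{1/2}}{m_0(\theta_0)}\Big(\frac{\sqrt B}{K^{j}}\{m_j(\hat\theta)-m_j(\theta_0)\}\Big)_{0\le j<p}\xrightarrow{\ d\ }\mathcal N(0,I_p).\tag{7}$$

*In particular, $\hat\theta-\theta_0=O_P(K^{p-1}/\sqrt B)$.*

**Proof.** Use $m$ as the parameter, with true value $m^*$, and write $\Sigma_*$ for the true covariance matrix. Multiply $R$ by a smooth cutoff that equals one on $m(\Theta)$ and has compact support in $m(O)$. Then (3) extends the model, with the same bounds, to a closed box $Q\supset m(\Theta)$ on which $m_0\ge c$. On $Q$,

$$S_j(m):=K^j\,\partial\Sigma_m/\partial m_j=G_j+O(K^{-1})$$

in operator norm, and each derivative of $S_j$ and of $\Sigma_m^{-1}$ is bounded.

Put $x_j=\sqrt BK^{-j}(m_j-m_j^*)$ and $m^t=m^*+t(m-m^*)$. Integration along this segment gives

$$\Sigma_m-\Sigma_*=B^{-1/2}\Big\{\sum_jx_jG_j+O(|x|/K)\Big\}.\tag{8}$$

Integrating the derivative of $\Sigma_{m^t}^{-1}$ in the same way gives

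$$\ell(m)-\ell(m^*)=D(\Sigma_*,\Sigma_m)-\sum_jx_j\int_0^1Z_j(m^t)\,dt,\tag{9}$$

where

$$Z_j(m)=\frac1{2\sqrt B}\operatorname{tr}\{\Sigma_m^{-1}S_j(m)\Sigma_m^{-1}(YY^T-\Sigma_*)\}.$$

For symmetric $W$ we have $\operatorname{Var}(Y^TWY)=2\operatorname{tr}\{(W\Sigma_*)^2\}\le CB\|W\|^2$. Hence $Z_j$ and each of its derivatives have mean zero and bounded variance, uniformly on $Q$. Sobolev's inequality on $Q$ yields

$$\sup_Q\big(|Z_j|+|\nabla Z_j|\big)=O_P(1).\tag{10}$$

By (4), (8) and (N), $D(\Sigma_*,\Sigma_m)\ge c|x|^2$ for large $K$. Expression (9) is nonpositive at the minimizer, so the corresponding value $\hat x$ is $O_P(1)$.

Now let $x$ range over a bounded set. Then $|m-m^*|\le CK^{p-1}/\sqrt B\to0$ and $\|\Sigma_m-\Sigma_*\|=O(B^{-1/2})$. Expand the logarithm in (4), and use (8), (10) and $\Sigma_*=m_0^*G_0+O(K^{-1})$. Uniformly in such $x$,

$$\ell(m)-\ell(m^*)=\frac{x^TH_Bx}{2m_0^{*2}}-x^TZ(m^*)+o_P(1).$$

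Since $\theta_0$ is interior, the minimizer of this quadratic is feasible with probability tending to one. Therefore $\hat x=m_0^{*2}H_B^{-1}Z(m^*)+o_P(1)$.

The covariance matrix of $Z(m^*)$ is $H_B/m_0^{*2}+o(1)$. After diagonalization, any bounded linear combination of its coordinates is $\sum_{i\le B}w_i(\xi_i^2-1)$, with independent standard normal $\xi_i$ and $\max|w_i|=O(B^{-1/2})$. Lyapunov's theorem now gives (7). $\square$

## 3. Application of the moment expansion to autoregressive processes on a lattice

The two models of [2] are the cases $d=1,2$ of the covariance $\sigma^2\prod_{i\le d}\{\phi^{|h_i|}/(1-\phi^2)\}$ on $\mathbb Z^d$, with $|\phi|<1$. Take a grid of $B=n^d$ blocks of side $K$, and let $Y_b$ be the $b$th block sum divided by $K^{d/2}$. The variance $\sigma^2$ is known in [2]. Treating it as unknown changes the rate.

**Corollary 1.** *Let $\theta=(\sigma^2,\phi)$ and $K\to\infty$. If $K^2/B\to0$, the big blocks estimator, computed over a compact neighbourhood of the true value, satisfies*

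$$\frac{\sqrt B}{K}(\hat\phi-\phi)\xrightarrow{\ d\ }\mathcal N\Big(0,\frac{(1-\phi^2)^4}{d(1+\phi^2)^2}\Big).$$

*Otherwise no estimator of $\theta$ based on the block means is consistent throughout any ball.*

**Proof.** Put $\varrho=2\phi/(1-\phi^2)$. By [2, Section 3.2], $\Sigma_\theta=\sigma^2(1-\phi)^{-2d}V^{\otimes d}$, where

$$V_{bb}=1-\frac{\varrho(1-\phi^K)}K,\qquad V_{bb'}=\frac{\varrho(1-\phi^K)^2}{2K}\,\phi^{K(|b-b'|-1)}\quad(b\ne b').$$

Let $\Delta$ be the $n\times n$ tridiagonal matrix with diagonal entries $2$ and neighbouring entries $-1$. Let $\Delta_i$ act as $\Delta$ in the $i$th coordinate. The absolute row sums of $V-I+\varrho\Delta/(2K)$, and of each of its derivatives in $\phi$, are exponentially small in $K$, locally uniformly in $\phi$. Thus (3) holds with

$$m_0=\sigma^2(1-\phi)^{-2d},\quad m_1=\varrho m_0,\quad G_0=I,\quad G_1=-\tfrac12\sum_i\Delta_i .$$

The map $(m_0,m_1)$ is a diffeomorphism, and

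$$H_B\to\frac12\begin{pmatrix}1&-d\\-d&d^2+d/2\end{pmatrix}.$$

This limit is positive definite, and the last diagonal entry of its inverse is $4/d$. Theorem 2 gives $\sqrt BK^{-1}(\hat\varrho-\varrho)\to\mathcal N(0,4/d)$. Now apply the delta method, with $d\varrho/d\phi=2(1+\phi^2)/(1-\phi^2)^2$. The converse is Theorem 1. $\square$

If $\sigma^2$ is known, Theorem 2 with $p=1$ gives the asymptotic variance $(1-\phi)^2/(2d^2B)$. For $d=1$, the efficiency relative to the full likelihood is then asymptotic to $2(1+\phi)/\{K(1-\phi)\}$. At $K=100$ and $\phi=0.25$ this equals $0.0333$, against $0.0328$ in Table 1 of [2]. If $\sigma^2$ is unknown, Corollary 1 shows that the efficiency falls to order $K^{-3}$.

## 4. Application of the moment expansion to isotropic processes in the plane

### 4.1. Description of the process and the blocks

A covariance is a pair $\mathcal C=(\tau^2,\gamma)$, where $\tau^2\ge0$ is a nugget and $\gamma$ is continuous on $[0,\infty)$. The integrals $X(A)$ of the process over bounded sets are jointly normal, with mean zero and

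$$\operatorname{Cov}\{X(A),X(A')\}=\tau^2|A\cap A'|+\int_A\int_{A'}\gamma(|x-y|)\,dx\,dy .$$

The moments of $\mathcal C$ are

$$m_0=\tau^2+\int_{\mathbb R^2}\gamma(|h|)\,dh,\qquad m_j=\int_{\mathbb R^2}|h|^j\gamma(|h|)\,dh\quad(j\ge1).$$

For $\beta>0$, put $\|\mathcal C\|_\beta=|\tau^2|+\int|\gamma(|h|)|e^{\beta|h|}dh$. We use this norm for signed pairs as well. A *smooth model* is a family of covariances $\mathcal C_\theta$, $\theta\in O\subset\mathbb R^p$, that is $C^\infty$ in this norm for some $\beta$ and has $m_0(\theta)>0$.

The blocks are the dilates $KP_b$ of disjoint bounded open sets $P_1,\dots,P_B$, and we observe $Y_b=K^{-1}X(KP_b)$. We call the $P_b$ *cells* and their family a *template*. A template is *$L$-regular* if the cell areas lie in $[1/L,L]$ and there is a finite family of arcs, called edges, with these properties.

(T1) The boundary of each cell is a union of at most $L$ edges, and the cell lies on just one side of each of them.

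(T2) Each edge $e$ has length $l_e\in[1/L,L]$ and an arc-length parametrization $z_e$ with $|z_e(s)-z_e(t)|\ge|s-t|/L$. The coordinates of $z_e$ extend holomorphically to the complex $1/L$-neighbourhood of $[0,l_e]$, with derivatives bounded by $L$.

(T3) Two distinct edges $e,f$ are either at distance at least $1/L$, or have a common endpoint. In the latter case $|z_e(s)-z_f(t)|\ge(s+t)/L$, with arc length measured from that endpoint.

These conditions exclude cusps, thin necks and very short edges, but do not require periodicity. "Regular" will mean $L$-regular for a fixed $L$. A template is *polygonal* if all its edges are segments.

### 4.2. Expansion of the covariance matrix

Let $G(r)$ be the symmetric matrix whose entry $g_{bb'}(r)$ is the average of $|P_b\cap(P_{b'}+rv)|$ over unit vectors $v$. A change of variables shows that $Y$ has covariance matrix

$$\Sigma=\tau^2G(0)+\int_{\mathbb R^2}\gamma(|h|)\,G(|h|/K)\,dh .\tag{11}$$

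The Cauchy–Schwarz inequality, applied to $\sum_bx_b1_{P_b}$ and its translates, gives

$$|x^TG(r)x|\le x^TG(0)x\le L|x|^2 .\tag{12}$$

**Lemma 1.** *There are constants $\rho,C>0$, depending only on $L$, such that every $L$-regular template satisfies*

$$G(r)=\sum_{j\ge0}r^jG_j\quad(0\le r\le\rho),\qquad G_0=\operatorname{diag}(|P_b|),\qquad\|G_j\|\le C(2\rho)^{-j}.$$

*If the template is polygonal, then $G_j=0$ for all $j\ge3$.*

**Proof.** We start from a double boundary integral, as in [7, Appendix A]. Fix cells $P,P'$, with outer normals $\mathbf n,\mathbf n'$, and let $g$ be the corresponding entry of $G$. Let $\lambda$ be the image under $(x,y)\mapsto|x-y|$ of the signed measure $\mathbf n(x)\cdot\mathbf n'(y)\,ds\,dt$ on $\partial P\times\partial P'$.

For $\varphi\in C_c^\infty(0,\infty)$, integrate the Laplacian of $\varphi(|x-y|)$ over $P\times P'$. Two applications of the divergence theorem give

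$$2\pi\int_0^\infty(r\varphi')'g\,dr=-\int\varphi\,d\lambda .$$

Thus $2\pi(rg')'=-\lambda$ as distributions on $(0,\infty)$. Suppose that $\lambda$ has density $\sum_k\lambda_kr^k$ on an interval $(0,r_1)$. The homogeneous solutions are $1$ and $\log r$, and $g$ is continuous at zero. Hence

$$g(r)=|P\cap P'|-\frac1{2\pi}\sum_{j\ge1}\frac{\lambda_{j-1}}{j^2}\,r^j,\qquad0\le r<r_1 .\tag{13}$$

On $(0,1/L)$, only pairs of edges $e,f$ that coincide or share an endpoint contribute to $\lambda$. We introduce coordinates $u\ge0$ and $\omega\in[0,1]$ for each such pair.

* For $e\ne f$, put $s=\omega u$ and $t=(1-\omega)u$. The Jacobian is $\mathcal J(u)=u$.
* For $e=f$, it suffices by symmetry to treat $s<t$. Put $s=\omega(l_e-u)$ and $t=s+u$. The Jacobian is $\mathcal J(u)=l_e-u$.

In both cases $r=|z_e(s)-z_f(t)|\ge u/L$, and every $\omega$ is admissible when $u\le1/L$. Moreover $r^2=u^2q_\omega(u)$, where $q_\omega$ is holomorphic and uniformly bounded on $|u|<1/L$, and $q_\omega(0)\ge L^{-2}$.

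By Cauchy's estimates and the inverse function theorem, $u\mapsto u\sqrt{q_\omega(u)}$ is injective on a disc $|u|<u_0$, and its image contains a disc $|r|<r_0$. Both radii depend only on $L$. Denote the inverse by $u_\omega(r)$, and take $\rho<\min(u_0/L,\,r_0/3,\,1/L)$. On $(0,\rho)$ the pair contributes the density

$$\pm\int_0^1z_e'(s)\cdot z_f'(t)\;\mathcal J(u_\omega(r))\,u_\omega'(r)\,d\omega,$$

with $s,t$ evaluated at $u=u_\omega(r)$. This function is holomorphic and uniformly bounded on $|r|\le2\rho$. Therefore $|\lambda_k|\le C(2\rho)^{-k}$, and (13) gives the expansion entry by entry.

By (T3), the angles between edges at a vertex are bounded below, so boundedly many edges meet there. Each edge borders at most two cells. Each row of $G_j$ thus has boundedly many nonzero entries, which gives the operator norm bound.

For straight edges, the tangents and $q_\omega$ do not depend on $u$, so $u_\omega(r)$ is linear in $r$. The density of $\lambda$ is then affine, and (13) is quadratic. $\square$

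Lemma 1 and (12) give $\|G(r)-\sum_{j<p}r^jG_j\|\le Cr^p$ for every $r\ge0$. Substituting in (11),

$$\Big\|\Sigma-\sum_{j<p}K^{-j}m_jG_j\Big\|\le CK^{-p}\|\mathcal C\|_\beta .$$

The matrix on the left is linear in $\mathcal C$, so the bound also applies to derivatives in $\theta$. Hence every smooth model on regular templates satisfies (E1)–(E3).

### 4.3. Polygonal blocks

**Theorem 3.** *Consider regular polygonal templates, with $K\ge1$. If two covariances $\mathcal C,\mathcal C'$ have the same $m_0,m_1,m_2$, then*

$$\|\Sigma-\Sigma'\|\le Ce^{-\beta\rho K}\|\mathcal C-\mathcal C'\|_\beta .\tag{14}$$

*If in addition $\gamma=\gamma'$ on $[\rho K,\infty)$, the block means have exactly the same law. For a smooth model with $p\ge4$, if $K\to\infty$ and $K\ge(2\beta\rho)^{-1}\log B$, no estimator is consistent throughout any ball.*

**Proof.** The matrix $G(r)-G_0-rG_1-r^2G_2$ vanishes for $r\le\rho$ and has norm at most $Cr^2$ for $r>\rho$. In the latter range,

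$$r^2e^{-\beta Kr}\le r^2e^{-\beta(r-\rho)}e^{-\beta\rho K}\le Ce^{-\beta\rho K}.$$

Apply (11) to $\mathcal C-\mathcal C'$ to obtain the first two assertions. For $p\ge4$, the moments $m_0,\dots,m_{p-2}$ include $m_0,m_1,m_2$. Theorem 1 therefore applies with $\delta=Ce^{-\beta\rho K}$, and $\delta\sqrt B$ is bounded. $\square$

Square blocks reveal all three moments. For the $n\times n$ grid of unit squares and $r\le1$, $G(r)$ is the average of $(I-r|v_1|\Delta_1/2)(I-r|v_2|\Delta_2/2)$ over unit vectors $v$. That is,

$$G(r)=I-\frac r\pi(\Delta_1+\Delta_2)+\frac{r^2}{4\pi}\Delta_1\Delta_2 .$$

Theorem 3 thus holds for squares with $\rho=1$. The entries of $x_0G_0+x_1G_1+x_2G_2$ at lags $(0,0)$, $(1,0)$ and $(1,1)$ are

$$y_0=x_0-\frac{4x_1}\pi+\frac{x_2}\pi,\qquad y_1=\frac{x_1}\pi-\frac{x_2}{2\pi},\qquad y_2=\frac{x_2}{4\pi}.\tag{15}$$

Consequently $x^TH_Bx\to\frac12(y_0^2+4y_1^2+4y_2^2)$, and (N) holds for $p\le3$.

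### 4.4. Curved blocks

We need a cell whose expansion has no vanishing coefficient. The half-disc has this property.

**Lemma 2.** *If $P=P'$ is a half-disc of radius one, then $g(r)=\sum_{j\ge0}\alpha_jr^j$ for $0\le r<1$, where*

$$c(j+1)^{-3}\le|\alpha_j|\le C\qquad\text{for all }j\ge0 .$$

**Proof.** We compute the density of $\lambda$ on $(0,1)$. The diameter, paired with itself, contributes $2(2-r)$.

Two points of the arc at angular distance $u$ are at distance $r=2\sin(u/2)$. The arc, paired with itself, therefore contributes $2\{\pi-u(r)\}w(r)$, where

$$u(r)=2\arcsin(r/2),\qquad w(r)=u'(r)\cos u(r)=(1-r^2/2)(1-r^2/4)^{-1/2}.$$

The points $(s,0)$ and $(\cos t,\sin t)$ satisfy $r^2=1+s^2-2s\cos t$, and the product of their normals is $-\sin t$. For fixed $s$, we have $\sin t\,|dt|=r\,dr/|s|$. Each of the two mixed pairs contributes

$$-r\int_{1-r\le|s|\le1}\frac{ds}{|s|}=2r\log(1-r).$$

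The total density is thus

$$2(2-r)+2\pi w(r)-2u(r)w(r)-4\sum_{k\ge2}\frac{r^k}{k-1}.$$

Write $(1-x)^{-1/2}=\sum_kd_kx^k$, where $1=d_0>d_1>\dots>0$. Then

$$u(r)=\sum_{k\ge0}\frac{d_k\,r^{2k+1}}{4^k(2k+1)},\qquad w(r)=1-\sum_{k\ge1}\frac{2d_{k-1}-d_k}{4^k}\,r^{2k}.$$

It follows that $\lambda_0=4+2\pi$, $\lambda_1=-4$ and $\lambda_{2k}\le-4/(2k-1)$ for $k\ge1$. For $k\ge1$, the coefficient of $r^{2k+1}$ in $uw$ is at most

$$\frac2{4^k}\sum_{i=0}^k\frac1{2i+1}\le\frac{2(k+3)}{3\cdot4^k}\le\frac2{3k}$$

in absolute value. Hence $\lambda_{2k+1}\le4/(3k)-2/k=-2/(3k)$. The $\lambda_k$ are also bounded. The result follows from (13), with $\alpha_0=\pi/2$. $\square$

The *half-disc template* is constructed as follows. Take $n$ squares of side 3 from a regular grid, and put $t_i=1+i/n$. At the centre of the $i$th square draw a circle of radius $1/t_i$. Then cut each square along its horizontal midline. This gives $B=4n$ cells. With quarter circles as edges, and straight lines split at every junction, the template is $L$-regular for an absolute constant $L$.

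**Theorem 4.** *Consider a smooth model with $p$ parameters, and let $K\to\infty$.*

(a) *For any regular templates, the lower bound* (6) *holds at error level $c\min\{1,K^{p-1}/\sqrt B\}$. Consistency throughout a ball requires $K^{p-1}/\sqrt B\to0$.*

(b) *Suppose that $K^{p-1}/\sqrt B\to0$ and that $(m_0,\dots,m_{p-1})$ is a diffeomorphism onto its image. On the half-disc template, the big blocks estimator of Theorem 2 satisfies* (7) *and has error $O_P(K^{p-1}/\sqrt B)$. If $p\le3$, the same holds on squares.*

**Proof.** In view of Theorems 1 and 2, only (N) for the half-disc template remains to be checked. By scaling, the diagonal entry of $G_j$ at a half-disc in the $i$th square is $\alpha_jt_i^{j-2}$. Therefore

$$\frac1n\Big\|\sum_{j<p}x_jG_j\Big\|_F^2\ge\frac1n\sum_{i=1}^n\Big(\sum_{j<p}x_j\alpha_jt_i^{j-2}\Big)^2\longrightarrow\int_1^2\Big(\sum_{j<p}x_j\alpha_jt^{j-2}\Big)^2dt .$$

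The limit is a positive definite quadratic form, because no $\alpha_j$ vanishes. $\square$

### 4.5. The Matérn model

Let $\gamma(r)=\sigma^22^{1-\nu}\Gamma(\nu)^{-1}(r/a)^\nu\mathcal K_\nu(r/a)$, where $\mathcal K_\nu$ is the modified Bessel function and $\sigma^2,a,\nu>0$. Put

$$F(\nu)=\log\Gamma(\nu+1)-2\log\Gamma(\nu+\tfrac32)+\log\Gamma(\nu+2).$$

As before, $\hat\theta$ is computed over a compact neighbourhood of the true value.

**Corollary 2.** *Let $K\to\infty$.*

(a) *Let $\theta=(\sigma^2,a,\nu)$ and $\tau^2=0$. If $K^4/B\to0$, then $\hat\theta$ is consistent on squares, and*

$$\frac{\sqrt B}{K^2}(\hat\nu-\nu)\xrightarrow{\ d\ }\mathcal N\Big(0,\frac{\pi^2}{2a^4(\nu+1)^2F'(\nu)^2}\Big).$$

*Otherwise no regular templates admit an estimator of $\theta$ that is consistent throughout a ball.*

(b) *Let $\theta=(\sigma^2,a,\nu,\tau^2)$ with $\tau^2>0$. If $K^6/B\to0$, then $\hat\theta-\theta=O_P(K^3/\sqrt B)$ on the half-disc template. Otherwise no regular templates admit an estimator of $\theta$ that is consistent throughout a ball.*

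(c) *Use squares for the model in* (b), *and let $K/\log B\to\kappa\in[0,\infty]$. There is an estimator that is consistent at every $\theta$ with $a>2\kappa$. No estimator is consistent throughout a ball on which $a<2\kappa$.*

**Proof.** Near a real parameter value, $\gamma(r)$ is holomorphic in $(\sigma^2,a,\nu)$. For any $\beta'<1/a$, it is bounded by $Ce^{-\beta'r}$ on a sufficiently small complex neighbourhood. By Cauchy's estimates, the model is smooth in $\|\cdot\|_\beta$ on the set $a<1/\beta$.

The standard integral of a power against $\mathcal K_\nu$ gives

$$M_j:=\int|h|^j\gamma(|h|)\,dh=\pi\sigma^2(2a)^{j+2}\,\frac{\Gamma(1+j/2)\,\Gamma(\nu+1+j/2)}{\Gamma(\nu)} .$$

Hence $\log(M_jM_{j+2}/M_{j+1}^2)$ equals $F(\nu+j/2)$ plus a constant. Strict concavity of the digamma function gives $F'<0$. Any three consecutive $M_j$ therefore determine $\nu$, then $a$, then $\sigma^2$, all smoothly.

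In (a), this shows that $(m_0,m_1,m_2)$ is a diffeomorphism. In (b), use $m_1,m_2,m_3$ and then $\tau^2=m_0-M_0$. Theorem 4 applies in both cases. By (15), the limiting variance of $\sqrt BK^{-2}(\hat m_2-m_2)$ in (a) is $8\pi^2m_0^2$, while the errors in $\hat m_0,\hat m_1$ are of smaller order. The stated variance follows from the delta method and $m_2/m_0=4a^2(\nu+1)$.

For the negative part of (c), take a closed ball on which $a<2\kappa$. Choose $\beta>1/(2\kappa)$ such that $a<1/\beta$ on the ball, and apply Theorem 3 with $\rho=1$.

For the positive part, let $a>2\kappa$, so that $K=O(\log B)$. Since $\|\Sigma\|$ is bounded, the sample covariance of $Y$ at any fixed lag has variance $O(1/B)$. Solving (15) with these sample covariances estimates $K^{-j}m_j$ for $j\le2$. By the remainder bound in the proof of Theorem 3, the resulting estimates of $m_0,m_1,m_2$ have error $O_P(K^2B^{-1/2}+K^2e^{-\beta K})=o_P(1)$.

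Let $\zeta$ be the covariance at lag $(2,0)$, and $\tilde\zeta$ its sample version. The two blocks concerned are at distance $K$, and $\gamma$ is positive and decreasing. Restricting to two facing unit squares for the lower bound, we obtain

$$K^{-2}\gamma(K+3)\le\zeta\le K^2\gamma(K).$$

Thus $\log\zeta\sim-K/a$, and $\sqrt B\,\zeta\to\infty$ because $a>2\kappa$. It follows that $\tilde\zeta/\zeta\to1$ and $-K/\log|\tilde\zeta|\to a$ in probability. Finally,

$$\frac{m_2}{a\,m_1}=\frac{4\,\Gamma(\nu+2)}{\sqrt\pi\,\Gamma(\nu+3/2)}$$

is continuous and strictly increasing in $\nu$. This gives a consistent estimate of $\nu$. Then $m_1$ gives $\sigma^2$, and $m_0$ gives $\tau^2$. $\square$

### 4.6. Nonparametric estimation

Fix an integer $s\ge1$, a bound $M>0$ and a known nugget $\tau^2>0$. Let $\mathcal F$ consist of the continuous functions $\gamma$ such that:

* $\gamma$ vanishes on $[1,\infty)$;
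* $\gamma\in C^s[0,1]$, with derivatives of orders $0,\dots,s$ bounded by $M$;
* $(\tau^2,\gamma)$ is a valid covariance.

Write $\|\gamma\|_2^2=\int_0^1\gamma(r)^2r\,dr$. For a given template, define

$$\mathcal R=\inf_{\tilde\gamma}\sup_{\gamma\in\mathcal F}E\|\tilde\gamma-\gamma\|_2,\qquad\varepsilon_{B,K}=\min\Big\{1,\frac{\log K}{\log B}\Big\}^s,$$

where the infimum is over all estimators based on $Y$.

**Theorem 5.** *There are constants $c,C,K_0$, depending only on $L,s,M,\tau^2$, such that for all $K\ge K_0$ and $B\ge2$:*

(a) *$\mathcal R\ge c\,\varepsilon_{B,K}$ for every $L$-regular template;*

(b) *for every $L$-regular polygonal template, $\gamma$ is not identifiable and $\mathcal R\ge c$;*

(c) *$\mathcal R\le C\varepsilon_{B,K}$ for the half-disc template.*

**Proof of (a) and (b).** Fix a nonzero $\psi\in C_c^\infty(0,1)$. For an integer $J\ge1$, a small constant $\eta>0$ and $v\in[-1,1]^{2J}$, put

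$$\gamma_v(r)=\eta J^{-s}\sum_{k=0}^{2J-1}v_k\,\psi\big(4J(r-\tfrac12)-k\big).$$

We can choose $\eta$, independently of $J$, so that the derivative bounds hold and $\int|\gamma_v(|h|)|dh\le\tau^2/2$. The spectral density is then positive, so $\gamma_v\in\mathcal F$.

The $J$ linear equations $\int_0^1r^{j+1}\gamma_v\,dr=0$, $0\le j<J$, cut out a nonempty polytope in $[-1,1]^{2J}$. Take $v$ to be one of its vertices. At least $J$ coordinates of $v$ equal $\pm1$, so $\|\gamma_v\|_2\ge c\eta J^{-s}$.

Let $\Sigma$ and $\Sigma'$ correspond to $\gamma=0$ and $\gamma=\gamma_v$. By (11) and (12), their eigenvalues lie in $[\tau^2/(2L),\,3\tau^2L/2]$. For $K\ge\max\{1/\rho,(2\rho)^{-2}\}$, Lemma 1 gives

$$\|\Sigma-\Sigma'\|\le C\eta\sum_{j\ge J}(2\rho K)^{-j}\le C\eta K^{-J/2}.$$

Take $J=\lceil\log B/\log K\rceil$. By (5), $\mathrm{TV}\le1/2$ for small $\eta$. Every estimator satisfies

$$E_0\|\tilde\gamma\|_2+E_{\gamma_v}\|\tilde\gamma-\gamma_v\|_2\ge(1-\mathrm{TV})\|\gamma_v\|_2,$$

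which proves (a). For (b), take $J=3$. Then $\Sigma=\Sigma'$ by Theorem 3. $\square$

**Proof of (c).** We estimate a growing number of moments and invert them with orthogonal polynomials, as is usual in the Hausdorff moment problem [13]. Below, $A,A_1,A_2$ are absolute constants and $K\ge4$. Put $J=\lfloor\log n/(4\log K)\rfloor$. If $J=0$, the estimator $\tilde\gamma=0$ suffices. Assume therefore that $J\ge1$, so that $n\ge K^{4J}$.

Let $Y_{(i)}$ be the observation on the upper half-disc of the $i$th square, and put $T_i=t_i^2Y_{(i)}^2$. These blocks are at distance at least $K$ from one another, so the $T_i$ are independent. By (11) and Lemma 2,

$$ET_i=f(t_i),\qquad f(t)=\sum_{j\ge0}\alpha_jm_j(t/K)^j,\qquad\operatorname{Var}T_i=2f(t_i)^2\le C.$$

The products $\alpha_jm_j$ are bounded uniformly in $j$ and $\gamma\in\mathcal F$. On $[1,2]$, $f$ therefore differs from its Taylor polynomial of degree $2J$ by at most $C(2/K)^{2J}$.

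Let $q=\lfloor n/(2J+1)\rfloor\ge n/(4J+2)$. For each $i\le q$, interpolate the points $(t_{i+lq},T_{i+lq})$, $0\le l\le2J$, by a polynomial of degree at most $2J$. Average these $q$ polynomials, and let $\tilde f_j$ be the coefficient of $t^j$ in the average.

Each set of nodes lies in $[1,2]$ and has spacing $q/n$. The absolute values of all coefficients of its Lagrange basis polynomials thus sum to at most

$$\sum_{l=0}^{2J}\frac{(3n/q)^{2J}}{l!\,(2J-l)!}\le\frac{\{12(2J+1)\}^{2J}}{(2J)!}\le A^J .$$

Interpolation reproduces the Taylor polynomial, and the $q$ interpolants are independent. Hence

$$E|\tilde f_j-\alpha_jm_jK^{-j}|\le CA^J\{(2/K)^{2J}+q^{-1/2}\}.$$

Define $\tilde m_j=K^j\tilde f_j/\alpha_j$ for $j\le J$. Lemma 2 and $n^{-1/2}\le K^{-2J}$ give

$$\max_{j\le J}E|\tilde m_j-m_j|\le C(A_1/K)^J .\tag{16}$$

The orthonormal polynomials for the weight $r$ on $[0,1]$ are the shifted Jacobi polynomials

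$$\sqrt{2k+2}\,\sum_{j=0}^k(-1)^{k-j}\binom kj\binom{k+j+1}{k}r^j .$$

The absolute values of their coefficients sum to at most $\sqrt{2k+2}\,2^{3k+1}$. The orthogonal projection $\Pi_J\gamma$ onto polynomials of degree at most $J$ is a linear function of the numbers

$$\int_0^1r^{j+1}\gamma\,dr=\frac{m_j-\tau^21_{\{j=0\}}}{2\pi},\qquad j\le J .$$

Replace $m_j$ by $\tilde m_j$ to define $\tilde\gamma$. By (16),

$$E\|\tilde\gamma-\Pi_J\gamma\|_2\le C(A_2/K)^J\le C2^{-J}$$

once $K\ge2A_2$. By Jackson's theorem [6], a function with $C^s[0,1]$ norm at most $M$ is uniformly within $C_sMJ^{-s}$ of a polynomial of degree at most $J$. Thus $\|\gamma-\Pi_J\gamma\|_2\le CJ^{-s}$. Since $J\ge c\log B/\log K$, part (c) follows. $\square$

### 4.7. Conclusions

Table 1 collects the thresholds. Block shape does not affect the threshold for the three-parameter Matérn model. When a nugget is added, it makes the difference between logarithmic and polynomial block sizes.

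**Table 1.** Block sizes allowing consistent estimation from $B$ block means, as $K\to\infty$

| Model | Squares | Best regular blocks |
|---|---|---|
| Matérn | $K=o(B^{1/4})$ | $K=o(B^{1/4})$ |
| Matérn with unknown nugget | threshold at $K\sim(a/2)\log B$ | $K=o(B^{1/6})$ |
| The class $\mathcal F$, uniformly | none | $K=B^{o(1)}$ |

## 5. Discussion and concluding remarks

For $N=BK^d$ observations, dense matrix calculations for the hybrid likelihood of [2] take order $B^3+B(N/B)^3$ steps. This is $O(N^2)$ when $B\asymp N^{2/3}$, that is, when $B\asymp K^{2d}$. That choice falls exactly on the boundary in Corollary 1 for $d=1$, and in Corollary 2(a) for $d=2$. In both cases the block means alone just fail to give a consistent estimator.

A curved block can be approximated by a polygon with many short edges, but $L$ then grows and $\rho$ shrinks. Theorem 3 concerns blocks whose straight sides are long compared with the correlation range, such as coarse pixels. For such data, a fitted point covariance is supported by essentially three numbers, and any further detail comes from the assumed model.

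We have not treated the critical case $a=2\kappa$ in Corollary 2(c), anisotropic covariances in the plane, or fractal boundaries. The last of these fall outside Lemma 1 and may allow different rates.
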